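\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{An Elementary Construction of Good Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

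\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Hsieh, Kavis, Rolland and Cevher that a \emph{constrained} strongly log-concave distribution admits a mirror map under which Langevin sampling converges at the unconstrained rate $\tilde O(\epsilon^{-2}d)$. Their proof quotes Brenier's theorem, Caffarelli's regularity theory, Caffarelli's contraction theorem, and a convergence theorem for the Langevin algorithm. We give a proof that quotes none of these, and no theorem from optimal transport or elliptic regularity. Beyond basic analysis, it needs only the area formula and the Brascamp--Lieb variance bound. The main simplification is that one barrier and one volume comparison replace the regularity theory. The resulting bounds are explicit, and they hold without the original assumption that the potential is bounded.
\end{abstract}

\section{Introduction}

A standard way to sample from a high-dimensional distribution $e^{-V(\x)}\drm\x$ is to take Euler steps along the \textbf{Langevin Dynamics}
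\begin{equation}
\drm\X_t=-\nabla V(\X_t)\,\drm t+\sqrt2\,\drm\mathbf B_t .
\end{equation}
If the target lives on a bounded convex set, these steps may leave it. The \textbf{Mirrored Langevin Dynamics} (MLD) of Hsieh, Kavis, Rolland and Cevher \cite{HKRC} therefore moves the target to $\RR^d$ by the gradient of a convex function $h$, samples there, and maps back. Their main result \cite[Theorem 3]{HKRC} concerns strongly convex $V$. It states that, for some $h\in\Ccal^2$, the error after $T$ steps is $\tilde O(d/T)$ in relative entropy and $\tilde O(\sqrt{d/T})$ in Wasserstein distance and total variation.

The proof in \cite{HKRC} is brief because it delegates the work to the theorems in Table~\ref{tab}. The heaviest of them is the one that gives $h\in\Ccal^2$. It passes through Alexandrov solutions of the Monge--Amp\`ere equation, their strict convexity, and interior $\Ccal^{2,\alpha}$ estimates. Those estimates rest in turn on Pogorelov's estimate and on either Calabi's estimate or the Evans--Krylov theorem.

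This paper proves the whole theorem directly, by constructing an $h$ that sends the target to the standard Gaussian. A minimization over a compact class of convex functions produces a Lipschitz gradient map. We then show that, near any point, each pure second derivative of its potential is close to its upper limit on most of a small ball. Since the determinant of the Hessian is continuous, this forces the Hessian itself to be continuous. Finally, the dual iteration is linear, so its law can be written down.

Section~\ref{sec:prelim} lists the two facts that we quote. Section~\ref{sec:mld} derives the rates from the existence of the mirror map, and Section~\ref{sec:constr} constructs the map from four lemmas. The appendices prove these lemmas in full.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|}\hline
Step & Proof in \cite{HKRC} & This work\\\hline\hline
A gradient map exists & Brenier's theorem \cite{Bre} & Compactness and Jensen's inequality\\\hline
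It is Lipschitz & Contraction theorem \cite{Caf00} & Two covariance bounds, as in \cite{CP}\\\hline
It is $\Ccal^1$ & Regularity theory \cite{Caf90,Caf92} & A barrier and a volume comparison\\\hline
Dual convergence & Langevin analysis \cite{CB} & A Gaussian formula\\\hline
\end{tabular}
\caption{Ingredients in the existence of a good mirror map.}\label{tab}
\end{table}

\subsection{Related Work}

\noindent\textbf{Mirror Maps from Transport:} The plan of prescribing the dual distribution and then solving for $h$ belongs to \cite{HKRC}. The map we obtain is the Brenier map to the Gaussian. For bounded $V$, its properties in \textbf{Theorem~\ref{thm:map}} are known: they follow from \cite{Caf00} and the extension of Caffarelli's regularity theory to unbounded domains \cite{CEF}. Our contribution is the proof. The computation of Langevin iterates for a Gaussian target is standard; see, for instance, \cite{Wib}.

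\medskip\noindent\textbf{Short Proofs of the Contraction Theorem:} Fathi, Gozlan and Prod'homme \cite{FGP} used entropic regularization and the invariance of a convexity class under the Sinkhorn map. Chewi and Pooladian \cite{CP} shortened this route by pairing the Cram\'er--Rao and Brascamp--Lieb inequalities. \textbf{Lemma~\ref{lem:lip}} borrows both ideas. We identify the limit by reusing the integration by parts behind Cram\'er--Rao, which removes the need for Brenier's theorem and for the convergence of entropic potentials \cite{NW}. A recent proof by Gozlan \cite{Goz} uses convex-order projections instead. These proofs all yield a Lipschitz map, and leave aside the continuity of its derivative.

\medskip\noindent\textbf{From Bounded to Continuous Hessians:} Second differences of a solution to a concave equation are subsolutions of the linearized equation. This is the starting point of Evans \cite{Eva} and Krylov \cite{Kry}, and it is also ours. Even the short presentation of their theorem in \cite{CS} quotes the Krylov--Safonov estimates (see \cite{CC}). We need only a qualitative special case of those estimates, \textbf{Lemma~\ref{lem:small}}, and we prove it. The tools are classical: Hopf's barrier, Bony's maximum principle \cite{Bon}, and the Alexandrov--Bakelman--Pucci contact set. We use the latter in the sliding form of \cite{Cab,Sav}, with paraboloids built from the potential as in \cite{Le}. The shortcut, which we have not seen elsewhere, is that a nearly constant determinant makes the contact set fill \emph{almost all} of a ball. No covering lemma or iteration over scales is then needed. Our last step resembles the use of bounded subharmonic matrices in the Liouville theorem of \cite{LLZ}, at a point instead of at infinity.

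\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for Lebesgue measure, and $B_r(\z)$ for an open ball, with $B_r=B_r(0)$. The standard Gaussian measure on $\RR^d$ is $\gamma$, and $h^\star$ is the Fenchel dual of $h$. Relative entropy, total variation and the 2-Wasserstein distance are $D(\cdot\|\cdot)$, $d_{\rm TV}$ and $\Wcal_2$. A random variable in any of these stands for its law.

\subsection{Push-Forward and Two Classical Facts}
The law of $F(\X)$ for $\X\sim\mu$ is the \textbf{push-forward} $F\#\mu$. Our only hypothesis on the target, in force from now on, is the following.

\begin{assumption}\label{ass}
$\drm\mu=e^{-V(\x)}\drm\x$ is a probability measure on a bounded open convex set $\Xcal\subset\RR^d$, with $V\in\Ccal^2(\Xcal)$ and $\nabla^2V\succeq mI$ for some $m>0$.
\end{assumption}

The boundary of a convex set is null, so taking $\Xcal$ open loses nothing. We set $V=+\infty$ outside $\Xcal$ and $a:=m^{-1/2}$.

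\begin{fact}[Rademacher's theorem and the area formula {\cite[Chapter 3]{EG}}]\label{f:area}
A Lipschitz map $F$ from an open subset of $\RR^d$ to $\RR^d$ is differentiable almost everywhere, and $|F(E)|\le\int_E|\det\nabla F|$ for measurable $E$. If $F$ is injective on $E$, then $\int_{F(E)}g=\int_E(g\circ F)\,|\det\nabla F|$ for all Borel $g\ge0$.
\end{fact}

\begin{fact}[Brascamp--Lieb {\cite[Theorem 5.1]{BL}}]\label{f:bl}
If $U$ is $\Ccal^2$ on an open convex set and $\nabla^2U\succeq\kappa I\succ0$, then the probability measure proportional to $e^{-U}$ on that set has covariance at most $\kappa^{-1}I$.
\end{fact}

When $\nabla w$ is Lipschitz, $\nabla^2w$ denotes its derivative. Wherever it exists, it is symmetric and gives a second-order Taylor expansion of $w$. By mollification, almost-everywhere bounds on $\nabla^2w$ in a ball imply the usual convexity and smoothness inequalities there.

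\section{Mirrored Langevin Dynamics with a Gaussian Dual}\label{sec:mld}

\subsection{Motivation and Algorithm}
A \textbf{mirror map} is a closed proper convex function $h$ that is $\Ccal^2$ on $\Xcal$, with $\nabla^2h\succ0$ there. Its \textbf{dual distribution} is $e^{-W(\y)}\drm\y:=\nabla h\#\mu$. With step-size $\beta$, the discretized MLD of \cite{HKRC} reads
\begin{equation}\label{eq:mld}
\boxed{\quad\y^{t+1}=\y^t-\beta\nabla W(\y^t)+\sqrt{2\beta}\,\bm\xi^t,\qquad\x^{t+1}=\nabla h^\star(\y^{t+1}),\quad}
\end{equation}
where the $\bm\xi^t\sim\gamma$ are independent of each other and of $\y^0$. The iteration is linear in $\y^t$ when the dual distribution is $\gamma$, and this can always be arranged.

\begin{theorem}[A mirror map with Gaussian dual]\label{thm:map}
There is a mirror map $h$ such that $\nabla h$ is a bijection from $\Xcal$ onto $\RR^d$, $\nabla h\#\mu=\gamma$, and the inverse $\nabla h^\star$ is $m^{-1/2}$-Lipschitz.
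\end{theorem}
\begin{proof}
See Section~\ref{sec:constr}.
\end{proof}

\subsection{Application to Sampling from Constrained Distributions}

\begin{theorem}[Existence of a good mirror map]\label{thm:main}
Under \textbf{Assumption~\ref{ass}}, there is a mirror map $h\in\Ccal^2(\Xcal)$, depending only on $\mu$, with the following property. For every $T\ge2$ and every $\y^0$ with finite second moment, the iteration \eqref{eq:mld} with $\beta=(\log T)/T$ satisfies
\[
D(\x^T\|\mu)\le\frac\Delta2,\qquad
\Wcal_2(\x^T,\mu)\le\sqrt{\frac\Delta m},\qquad
d_{\rm TV}(\x^T,\mu)\le\frac{\sqrt\Delta}2,\qquad
\Delta:=\frac{\EE\|\y^0\|^2+d\log^2T}{T^2}.
\]
In particular, $\Delta\le d/T$ whenever $\EE\|\y^0\|^2\le d$, for example when $\y^0=0$ or $\y^0\sim\gamma$.
\end{theorem}

\begin{proof}
Take $h$ from \textbf{Theorem~\ref{thm:map}}. Then $\nabla W(\y)=\y$, and unrolling \eqref{eq:mld} gives
\[
\y^T=\theta\y^0+\sigma\Z,\qquad\theta=(1-\beta)^T\le\frac1T,\qquad\sigma^2=\frac{1-\theta^2}{1-\beta/2},
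\]
with $\Z\sim\gamma$ independent of $\y^0$. Since $T^{-2}\le\beta\le\frac12$, we have $|\sigma-1|\le|\sigma^2-1|\le\beta$.

The map $\nabla h^\star$ sends $\y^T$ to $\x^T$ and $\gamma$ to $\mu$. By data processing and the convexity of relative entropy,
\[
D(\x^T\|\mu)\le D(\y^T\|\gamma)\le\frac{\theta^2}2\EE\|\y^0\|^2+\frac d2\left(\sigma^2-1-\log\sigma^2\right)\le\frac\Delta2,
\]
where we used $s-1-\log s\le(s-1)^2$ for $s\ge\frac12$. Pinsker's inequality gives the total variation bound. Coupling $\x^T$ with $\nabla h^\star(\Z)\sim\mu$ gives
\[
m\,\Wcal_2^2(\x^T,\mu)\le\EE\|\y^T-\Z\|^2=\theta^2\EE\|\y^0\|^2+d(\sigma-1)^2\le\Delta .
\]
The last claim follows from $1+\log^2T\le T$.
\end{proof}

\begin{remark}
\textbf{Theorem~\ref{thm:main}} contains \cite[Theorem 3]{HKRC}, which assumes in addition that $V$ is bounded above on $\Xcal$. It also covers the second form of the drift in \cite{HKRC}, namely $(\nabla^2h)^{-1}(\nabla V+\nabla\log\det\nabla^2h)$. Indeed, $\log\det\nabla^2h=W\circ\nabla h-V$ is $\Ccal^1$, so this expression is defined and equals $\nabla W\circ\nabla h$.
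\end{remark}

\begin{remark}
Like the original, the theorem says nothing about the cost of computing $h$. One evaluation of $\nabla h^\star$ at a Gaussian point already gives an exact sample, so the faster decay of $\Delta$ should not be read as an algorithmic gain.
\end{remark}

\section{Construction of the Mirror Map}\label{sec:constr}

We construct $\phi=h^\star$, first with a bounded Hessian and then with a continuous one.

\subsection{A Lipschitz Gradient Map}

\begin{lemma}[Existence]\label{lem:lip}
There is a convex $\phi\in\Ccal^1(\RR^d)$ such that $\nabla\phi$ is $a$-Lipschitz and $\nabla\phi\#\gamma=\mu$.
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:lip}}.
\end{proof}

Fix this $\phi$ and write $H:=\nabla^2\phi$, so that $0\preceq H\preceq aI$ wherever $H$ exists.

\begin{lemma}[Change of variables]\label{lem:ma}
The map $\nabla\phi$ is a bijection from $\RR^d$ onto $\Xcal$. For almost every $\y$,
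\begin{equation}\label{eq:ma}
\log\det H(\y)-V(\nabla\phi(\y))=-\tfrac12\|\y\|^2-\tfrac d2\log2\pi .
\end{equation}
On each ball there is a $\lambda>0$ such that $H\succeq\lambda I$ almost everywhere.
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:ma}}.
\end{proof}

\subsection{Continuity of the Hessian}

By \eqref{eq:ma}, $\det H$ agrees almost everywhere with a continuous function, so it is nearly constant on a small ball. The next lemma exploits this, after the small ball has been rescaled to $B_4$.

\begin{lemma}[Small somewhere implies small at most points]\label{lem:small}
Let $0<\lambda\le\Lambda$, $c>0$ and $\delta_k\to0$. Let $\phi_k$ and $v_k\ge0$ be functions on $B_4$, each with a Lipschitz gradient. Put $H_k:=\nabla^2\phi_k$, and suppose that almost everywhere
\begin{equation}\label{eq:hyp}
\lambda I\preceq H_k\preceq\Lambda I,\qquad|\det H_k-c|\le\delta_k,\qquad\tr(H_k^{-1}\nabla^2v_k)\le\delta_k\,(1+\|\nabla v_k\|).
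\end{equation}
If $\inf_{B_1}v_k\to0$, then $v_k\to0$ in measure on $B_1$.
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:small}}.
\end{proof}

We apply it to the gap between a second difference of $\phi$ and its local upper bound.

\begin{lemma}[Regularity]\label{lem:c2}
We have $\phi\in\Ccal^2(\RR^d)$ and $\nabla^2\phi\succ0$ everywhere.
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:c2}}.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:map}}]
Let $h:=\phi^\star$. It is closed, proper and convex, and $h^\star=\phi$. By \textbf{Lemma~\ref{lem:ma}}, $\nabla h=(\nabla\phi)^{-1}$ on $\Xcal$. By \textbf{Lemma~\ref{lem:c2}} and the inverse function theorem, $h\in\Ccal^2(\Xcal)$ and $\nabla^2h\succ0$. The remaining claims are those of \textbf{Lemma~\ref{lem:lip}}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

Let $R:=\sup_{\x\in\Xcal}\|\x\|$. Let $\Fcal$ be the class of convex $\phi\in\Ccal^1(\RR^d)$ whose gradient is $a$-Lipschitz and bounded by $R$. By Arzel\`a--Ascoli, $\Fcal_0:=\{\phi\in\Fcal:\phi(0)=0\}$ is compact under locally uniform convergence of functions and gradients. Fix $\eps>0$, and for $\phi\in\Fcal$ define the smooth functions
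\[
\psi(\x):=\eps\log\int e^{(\ip\x\y-\phi(\y))/\eps}\,\drm\gamma(\y),\qquad
\phi^+(\y):=\eps\log\int e^{(\ip\x\y-\psi(\x))/\eps}\,\drm\mu(\x).
\]

\subsection{The Function $\phi^+$ Belongs to $\Fcal$}
Let $P_\x$ be the probability measure on $\RR^d$ proportional to $e^{-U}$, where
\[
U(\y):=\frac{\phi(\y)-\ip\x\y}\eps+\frac{\|\y\|^2}2 .
\]
It has Gaussian tails. For $\Y\sim P_\x$, a unit vector $\e$ and a Lipschitz function $g$, integration by parts therefore gives $\EE[g(\Y)\,\partial_\e U(\Y)]=\EE\,\partial_\e g(\Y)$. Two choices of $g$ yield
\begin{equation}\label{eq:ibp}
\EE\big[\ip{\Y-\EE\Y}\e\,\partial_\e U(\Y)\big]=1,\qquad\EE\big[(\partial_\e U(\Y))^2\big]\le\frac{a+\eps}\eps .
\end{equation}
By Cauchy--Schwarz, $\nabla^2\psi(\x)=\eps^{-1}\Cov(P_\x)\succeq(a+\eps)^{-1}I$.

Next, let $Q_\y$ be the probability measure proportional to $e^{(\ip\x\y-\psi(\x))/\eps}\drm\mu(\x)$. Its mean is $\nabla\phi^+(\y)$, so $\|\nabla\phi^+\|\le R$. By \textbf{Fact~\ref{f:bl}} and $m=a^{-2}$,
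\[
0\preceq\nabla^2\phi^+(\y)=\frac{\Cov(Q_\y)}\eps\preceq\Big(\frac1{a+\eps}+\frac\eps{a^2}\Big)^{-1}I\preceq aI .
\]
Hence $\phi^+\in\Fcal$.

\subsection{A Fixed Point}
The functional $J(\phi):=\int\phi\,\drm\gamma+\int\psi\,\drm\mu$ does not change when a constant is added to $\phi$. On $\Fcal_0$ we have $|\phi(\y)|\le R\|\y\|$, so $J$ is continuous there by dominated convergence. It therefore has a minimizer $\phi\in\Fcal_0$ over all of $\Fcal$. Let $\psi^+$ be obtained from $\phi^+$ as $\psi$ is from $\phi$. By Fubini,
\[
\int e^{(\phi^+-\phi)/\eps}\,\drm\gamma=1=\int e^{(\psi^+-\psi)/\eps}\,\drm\mu .
\]
Jensen's inequality gives $\int(\phi^+-\phi)\,\drm\gamma\le0$ and $\int(\psi^+-\psi)\,\drm\mu\le0$. The sum of these integrals is $J(\phi^+)-J(\phi)\ge0$, so both vanish. The equality case of Jensen's inequality gives $\phi^+=\phi$.

\subsection{Letting $\eps\to0$}
Draw $(\X,\Y)$ from $e^{(\ip\x\y-\psi(\x)-\phi(\y))/\eps}\,\drm\mu(\x)\,\drm\gamma(\y)$. By the definition of $\psi$, we have $\X\sim\mu$, and $\Y$ has law $P_\x$ given $\X=\x$. Since $\phi^+=\phi$, we also have $\Y\sim\gamma$. Summing the second part of \eqref{eq:ibp} over an orthonormal basis gives
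\[
\EE\|\nabla\phi(\Y)-\X+\eps\Y\|^2\le d\eps(a+\eps).
\]
Hence $\Wcal_2(\nabla\phi\#\gamma,\mu)\le\sqrt{d\eps(a+\eps)}+\eps\sqrt d$. Along some sequence $\eps\to0$ the minimizers converge in $\Fcal_0$, and the gradient of the limit pushes $\gamma$ to $\mu$. \qed

\section{Proof of Lemma~\ref{lem:ma}}\label{app:ma}

Let $N$ be the set where $H$ is undefined or singular. By \textbf{Fact~\ref{f:area}}, $\nabla\phi(N)$ is null, so $\gamma(N)\le\mu(\nabla\phi(N))=0$. A point $\y\notin N$ shares its gradient with no other point. Otherwise, convexity would make $\nabla\phi$ constant on a segment starting at $\y$, and $H(\y)$ would be singular. For compact $E$ disjoint from $N$, we thus have
\[
\gamma(E)=\mu(\nabla\phi(E))=\int_Ee^{-V(\nabla\phi)}\det H,
\]
which proves \eqref{eq:ma}.

A convex function on a bounded set is bounded below. Applied to $V$ in \eqref{eq:ma}, this bounds $\det H$ away from zero almost everywhere on each ball. Together with $H\preceq aI$, it gives $H\succeq\lambda I$ there. In particular, $\phi$ is strictly convex and $\nabla\phi$ is injective.

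It remains to identify the image $S:=\nabla\phi(\RR^d)$. Since $\nabla\phi$ is continuous and pushes $\gamma$ to $\mu$, we have $\overline S=\overline\Xcal$. The set $S$ is open: if $\x=\nabla\phi(\y)$, then $\phi-\ip\x\cdot$ has a strict minimum at $\y$, so $\phi-\ip{\x'}\cdot$ has a local minimum in $B_1(\y)$ for all $\x'$ near $\x$. Thus $S$ is a dense subset of $\Xcal$. The convex function $\phi^\star$ is finite on $S$, hence on its convex hull $\Xcal$. It therefore has a subgradient $\y$ at each $\x\in\Xcal$, which means that $\nabla\phi(\y)=\x$. \qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

A barrier shows that $v_k$ is small somewhere near every point. A volume comparison then shows that it is small at most points.

\subsection{The Barrier}\label{app:barrier}
Fix $\rho\in(0,1)$. We claim that, for all large $k$, every ball $\overline{B_\rho(\z)}$ with $\z\in B_1$ contains a point where $v_k<\rho$.

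Let $q:=d\Lambda/\lambda$. Take $k$ so large that $v_k(\y_k)<\rho^{q+1}(2^{-q}-3^{-q})$ for some $\y_k\in B_1$, and suppose that $v_k\ge\rho$ on $\overline{B_\rho(\z)}$. On the annulus $\mathcal A:=\{\rho<\|\y-\z\|<3\}$, whose closure lies in $B_4$, consider
\[
b(\y):=\rho^{q+1}\big(\|\y-\z\|^{-q}-3^{-q}\big).
\]
Then $v_k-b\ge0$ on $\partial\mathcal A$. Since $v_k(\y_k)<\rho$ and $\|\y_k-\z\|<2$, the point $\y_k$ lies in $\mathcal A$, and $(v_k-b)(\y_k)<0$.

It follows that, for all $\mathbf p$ in some ball $B_\tau$ with $\tau\le1$, the function $v_k-b-\ip{\mathbf p}\cdot$ attains its minimum over $\overline{\mathcal A}$ inside $\mathcal A$. The Lipschitz map $\nabla(v_k-b)$ sends these minimizers onto $B_\tau$, so by \textbf{Fact~\ref{f:area}} they do not form a null set. Hence \eqref{eq:hyp} holds at one of them, say $\y$. At this point $\nabla^2v_k\succeq\nabla^2b$ and $\|\nabla v_k\|\le\|\nabla b\|+1\le q+1$. With $\mathbf n:=(\y-\z)/\|\y-\z\|$, we obtain
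\[
(q+2)\,\delta_k\ge\tr(H_k^{-1}\nabla^2b)
=\frac{q\rho^{q+1}}{\|\y-\z\|^{q+2}}\Big((q+2)\ip{H_k^{-1}\mathbf n}{\mathbf n}-\tr H_k^{-1}\Big)
\ge\frac{q\rho^{q+1}}{3^{q+2}}\cdot\frac2\Lambda .
\]
The right side is positive and depends on neither $k$ nor $\z$. This is impossible for large $k$, which proves the claim.

\subsection{The Volume Comparison}
For $\z\in B_1$, we minimize over $\y\in\overline{B_2}$ the Bregman divergence of $\phi_k$ plus $v_k$:
\[
G_\z(\y):=\phi_k(\y)-\phi_k(\z)-\ip{\nabla\phi_k(\z)}{\y-\z}+v_k(\y).
\]
Let $\Gamma_k$ be the set of all minimizers as $\z$ ranges over $B_1$. It is $\sigma$-compact, hence measurable. We have
\[
\tfrac\lambda2\|\y-\z\|^2+v_k(\y)\le G_\z(\y)\le\tfrac\Lambda2\|\y-\z\|^2+v_k(\y).
\]
By the upper bound and Appendix~\ref{app:barrier}, $\min G_\z\to0$ uniformly in $\z$. By the lower bound, there are $\eta_k\to0$ such that every minimizer $\y$ of every $G_\z$ satisfies
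\begin{equation}\label{eq:close}
\|\y-\z\|\le\eta_k,\qquad v_k(\y)\le\eta_k .
\end{equation}
For large $k$ the minimizers are therefore interior, so $\nabla(\phi_k+v_k)(\y)=\nabla\phi_k(\z)$. This gives $\nabla(\phi_k+v_k)(\Gamma_k)=\nabla\phi_k(B_1)$, and also $\|\nabla v_k\|\le\Lambda\eta_k\le1$ on $\Gamma_k$.

Almost everywhere on $\Gamma_k$, minimality implies $H_k+\nabla^2v_k\succeq0$. Each eigenvalue $t$ of $H_k^{-1/2}(\nabla^2v_k)H_k^{-1/2}$ then satisfies $0\le1+t\le e^t$. Multiplying these inequalities and using \eqref{eq:hyp},
\[
0\le\det(H_k+\nabla^2v_k)\le\det H_k\cdot\exp\tr(H_k^{-1}\nabla^2v_k)\le(c+\delta_k)\,e^{2\delta_k}.
\]
Since $\nabla\phi_k$ is injective, \textbf{Fact~\ref{f:area}} yields
\[
(c-\delta_k)\,|B_1|\le|\nabla\phi_k(B_1)|=|\nabla(\phi_k+v_k)(\Gamma_k)|\le(c+\delta_k)\,e^{2\delta_k}\,|\Gamma_k| .
\]
So $|\Gamma_k|\ge|B_1|-o(1)$. By \eqref{eq:close}, $\Gamma_k\subset B_{1+\eta_k}$, and hence $|B_1\setminus\Gamma_k|\to0$. As $v_k\le\eta_k$ on $\Gamma_k$, the lemma follows. \qed

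\section{Proof of Lemma~\ref{lem:c2}}\label{app:c2}

Let $\Omega$ be the full-measure set where $H$ exists and \eqref{eq:ma} holds. By \textbf{Lemma~\ref{lem:ma}}, $\det H=f$ on $\Omega$ for a positive continuous function $f$ on $\RR^d$. Fix any $\y_0\in\RR^d$. For a unit vector $\e$, define
\[
M_\e(r):=\sup_{\Omega\cap B_r(\y_0)}\ip{H\e}\e,\qquad M_\e:=\lim_{r\downarrow0}M_\e(r).
\]
Put $r_k:=1/k$ and $\phi_k(\z):=r_k^{-2}\phi(\y_0+r_k\z)$, whose Hessian is $H_k(\z)=H(\y_0+r_k\z)$.

\subsection{Pure Second Derivatives Converge in Measure}
For $s>0$, consider the second difference
\[
u_s(\y):=\frac{\phi(\y+s\e)+\phi(\y-s\e)-2\phi(\y)}{s^2},
\]
which has a Lipschitz gradient. The function $(A,\x)\mapsto\log\det A-V(\x)$ is concave, so it lies below its tangent at $(H(\y),\nabla\phi(\y))$. Evaluate this inequality at the two points $(H(\y\pm s\e),\nabla\phi(\y\pm s\e))$, add, and use \eqref{eq:ma}. The second difference of $-\frac12\|\y\|^2$ is $-1$, so
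\begin{equation}\label{eq:sub}
\tr(H^{-1}\nabla^2u_s)-\ip{\nabla V(\nabla\phi)}{\nabla u_s}\ge-1\qquad\text{almost everywhere.}
\end{equation}

For almost every $\y$, the value $u_s(\y)$ is a weighted average of $\ip{H\e}\e$ over the points of $\Omega$ on the segment $[\y-s\e,\y+s\e]$. Since $u_s$ is continuous, it follows that $u_s\le M_\e(5r)$ throughout $B_{4r}(\y_0)$ whenever $s<r$. Moreover, $0\le u_s\le a$, and $u_s\to\ip{H\e}\e$ at every point of $\Omega$ as $s\to0$. We can therefore choose $s_k<r_k$ so small that
\begin{equation}\label{eq:sk}
\sup_{B_{r_k}(\y_0)}u_{s_k}\ge M_\e-r_k,\qquad
\int_{B_1}\big|u_{s_k}(\y_0+r_k\z)-\ip{H_k(\z)\e}\e\big|\,\drm\z\le r_k .
\end{equation}
Set $v_k(\z):=M_\e(5r_k)-u_{s_k}(\y_0+r_k\z)$. Then $v_k\ge0$ on $B_4$ and $\inf_{B_1}v_k\to0$. Rescaling \eqref{eq:sub} gives, almost everywhere on $B_4$,
\[
\tr(H_k^{-1}\nabla^2v_k)\le r_k^2+Cr_k\|\nabla v_k\|,
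\]
where $C$ bounds the continuous function $\|\nabla V(\nabla\phi)\|$ on $\overline{B_4(\y_0)}$. Thus \textbf{Lemma~\ref{lem:small}} applies, with $\Lambda=a$, $c=f(y_0)$, and the $\lambda$ that \textbf{Lemma~\ref{lem:ma}} provides for $B_4(\y_0)$. Together with \eqref{eq:sk}, it gives
\begin{equation}\label{eq:meas}
\ip{H_k\e}\e\to M_\e\quad\text{in measure on }B_1,\ \text{for every unit vector }\e .
\end{equation}

\subsection{The Determinant Forces Continuity}
By \eqref{eq:meas} and polarization, $H_k$ converges in measure to a constant symmetric matrix $A$. It satisfies $\ip{A\e}\e=M_\e$ for every unit $\e$, and $\det A=f(\y_0)$.

Let $A'$ be any limit of $H(\y_j)$ with $\y_j\in\Omega$ and $\y_j\to\y_0$. The definition of $M_\e$ gives $0\preceq A'\preceq A$, and the continuity of $f$ gives $\det A'=\det A>0$. The eigenvalues of $A^{-1/2}A'A^{-1/2}$ thus lie in $[0,1]$ and have product one, so $A'=A$. Since $H$ is bounded, we conclude that $H(\y)\to A\succ0$ as $\y\to\y_0$ within $\Omega$.

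As $\y_0$ was arbitrary, $H|_\Omega$ extends to a continuous positive definite function on $\RR^d$. The Lipschitz map $\nabla\phi$ has this continuous function as its weak derivative, and is therefore $\Ccal^1$. \qed

\end{document}
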